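\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ii}{\mathrm{i}}

\title{An exponential quantum memory advantage\\ for one-pass low-rank tensor problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an unconditional exponential quantum advantage in memory for detecting low rank in a random tensor. An algorithm makes one pass over $m=\Theta(n^k)$ independent, noisy, one-bit observations of an order-$k$ tensor of side $n$. It must decide whether the tensor is a normalized sum of $r$ random signed spikes, or has independent entries with the same marginal law. For fixed $k\ge2$ and $n^{\Omega(1)}\le r\le c_0n^{\lfloor k/2\rfloor}$, we show that $O(\log n)$ qubits and $O(m\log n)$ gates suffice, data loading included. The optimal classical memory is $r^{2/3}$ up to logarithmic factors, which reaches $n^{k/3}$ for even $k$. For even $k$, the quantum algorithm also estimates the variance explained by the top $r$ principal components of the square flattening of any bounded tensor. The classical lower bound follows from a general theorem: if a streaming algorithm has $s$ bits and reads $O(1)$ random noisy samples per entry, then for fixed $j$ the $j$th derivative of its acceptance probability has tensor nuclear norm $\tilde O(s^{(j-1)/2})$. Our results concern memory at growing rank. They do not settle the conjectured running-time advantage at rank one.
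\end{abstract}

\section{Introduction}
\subsection{Motivation}
Tensor PCA and planted kXOR are leading candidates for a large quantum advantage on classical data. Hastings~\cite{hastings} and Schmidhuber \textit{et al.}~\cite{sokb} gave quantum algorithms that are quartically faster than the Kikuchi method~\cite{wem}. Fontana \textit{et al.}~\cite{fontana} compiled these algorithms into explicit circuits and extended them to tensor completion and to asymmetric tensors. All of these speedups are measured against a particular classical algorithm, and the baseline keeps moving~\cite{gupta,hastings2,sharp,hce}. For large $k$, Gupta \textit{et al.}~\cite{gupta} reduced the speedup of~\cite{sokb} to a quadratic one. This raises the following question.
\begin{quote}
Is there a natural tensor problem on which a small quantum computer, charged for reading its input, provably has a large advantage over \emph{every} classical algorithm?
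\end{quote}
The circuits of~\cite{fontana} suggest where to look. They access the data by sweeping through the list of observed entries, and their register is far smaller than that list. They are thus close to streaming algorithms, and for streaming algorithms one can hope to prove classical lower bounds.

We answer the question positively, with memory as the resource. We keep signed observations at random positions, a guiding state built from the data, and phase estimation on a Kikuchi matrix. We read each observation only once, and we let the rank of the signal grow.

\subsection{Tensor problems in a stream}\label{sec:model}
Let $A$ be an array of $D$ numbers in $[-1,1]$. Unless stated otherwise it is indexed by $[n]^k$, so $D=n^k$. A \emph{stream from $A$} consists of $m$ independent samples $(S_t,b_t)$, where
$$S_t\text{ is a uniformly random position},\qquad b_t\in\{\pm1\},\qquad \E[b_t\mid S_t]=A_{S_t}.$$
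A \emph{classical algorithm with $s\ge1$ bits} keeps a state in $\{0,1\}^s$. Its new state is an arbitrary function of the old state, the current sample, the time $t$, and a random string that it stores for free. Its output is a function of the final state and the random string. We place no limit on its computation.

A \emph{quantum algorithm} applies, for each sample, one- and two-qubit gates and measurements selected by that sample. Its classical control bits count towards its qubits. It has no oracle and no quantum RAM.

\paragraph{Rank detection}
Consider the tensor
\begin{equation}\label{eq:model}
T=\frac1{\sqrt r}\sum_{a=1}^r X^{(a)},\qquad A_S=\varphi(T_S),
\end{equation}
with independent summands $X^{(a)}$. Given a stream from $A$, we must decide between two cases:
\begin{itemize}
\item \textbf{planted:} $X^{(a)}=\vec z^{\,(a)}_1\otimes\cdots\otimes\vec z^{\,(a)}_k$, with independent uniform vectors $\vec z^{\,(a)}_i\in\{\pm1\}^n$;
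\item \textbf{null:} all entries of $X^{(a)}$ are independent uniform signs.
\end{itemize}
An algorithm \emph{solves} the problem if it is correct with probability at least $0.9$ in each case. A planted $T$ has rank at most $r$. A null $T$ has independent entries, each with the same law as a planted entry.

The \emph{link} $\varphi$ is a fixed odd, strictly increasing $C^2$ function with $|\varphi|\le\rho<1$ and $|\varphi'|,|\varphi''|\le1$. An example is $\varphi=\rho\tanh$. This is the observation model of one-bit matrix and tensor completion~\cite{onebit,onebittensor}. At $r=1$ the planted case is asymmetric planted kXOR with advantage $\varphi(1)$, as in~\cite{fontana}. At large $r$ it is a signed version of the Wishart versus Wigner testing problem~\cite{bder,dekunisky}.

\paragraph{PCA and completion}
For even $k$, put $N=n^{k/2}$ and split a position as $S=(U,V)\in[N]^2$. This makes $A$ an $N\times N$ matrix. Let $\hat A=A/N$, so $\|\hat A\|_F\le1$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $\hat A$, and put $\sigma_{N+1}=0$. The variance explained by the top $r$ components is
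$$\VC_r(A)=\sigma_1^2+\dots+\sigma_r^2 .$$
We write $\hat A_r$ for the best rank-$r$ approximation of $\hat A$. If $A$ has tensor rank at most $r$, then $\hat A_r=\hat A$ is the completed tensor.

\subsection{Earlier work}
Exponential quantum savings in streaming memory go back to Le Gall~\cite{legall} and Gavinsky \textit{et al.}~\cite{gkkrw}. Kallaugher, Parekh and Voronova~\cite{kpv} obtained one for a natural problem, approximating the maximum directed cut of a worst-case stream. Further separations, some for random streams or random arrival order, appear in~\cite{bdj,voronova,wuyang}.

The closest work is that of Zhao \textit{et al.}~\cite{zhao}. They build quantum oracles from random classical samples by small rotations, and prove exponential memory advantages for linear systems, classification and a guided form of PCA. Chakrabarti \textit{et al.}~\cite{chko} prove a memory separation for linear systems in the same model. Our data loading uses the same principle, which descends from Campbell's randomized product formulas~\cite{campbell,chkt}. The main difference lies in the hard instances. Those of~\cite{zhao} encode a hard oracle problem into the data. Ours are the plain random ensemble~\eqref{eq:model}, and we determine their classical memory cost up to logarithms. We know of no earlier separation for this ensemble.

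Classical memory lower bounds are known for parity learning~\cite{raz}, planted constraint satisfaction~\cite{gkr}, rank-one tensor PCA~\cite{dudeja} and other planted structures~\cite{dagan,ghps}. A difficulty in our problem is that the null also has a hidden tensor, which a repeated position reveals just as well as a planted one. We therefore compare the two cases through derivatives of the acceptance probability. Combining derivative bounds with many small steps is a known strategy~\cite{chhl,raztal}. Fourier growth bounds for branching programs are usually stated in the entrywise $\ell_1$ norm~\cite{rsv,chrt}. The new ingredient here is a bound in the tensor nuclear norm.

\subsection{Summary of contributions}

\paragraph{A tight exponential separation}
\begin{theorem}\label{thm:main}
Fix $k\ge2$, a link $\varphi$, and constants $p,\delta>0$. There is $c_0>0$ such that the following holds for large $n$ and $n^\delta\le r\le c_0n^{\lfloor k/2\rfloor}$. Rank detection in one pass over $m=\lceil pn^k\rceil$ samples
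\begin{enumerate}
\item[(a)] is solved by a quantum algorithm with $O(\log n)$ qubits and $O(m\log n)$ gates;
\item[(b)] requires $r^{2/3}/(\log n)^{O(1)}$ bits for every classical algorithm;
\item[(c)] is solved by a classical algorithm with $O(r^{2/3}\log n)$ bits.
\end{enumerate}
\end{theorem}
The observation ratio $p$ can be any small constant. Quantum-inspired algorithms for low-rank problems pay a polynomial in the rank~\cite{tang}. Theorem~\ref{thm:main} shows that, in a stream, such a cost in memory is unavoidable classically and avoidable quantumly. Section~\ref{sec:sym} gives an exponential separation for symmetric spikes as well.

\paragraph{A one-pass quantum algorithm for arbitrary tensors}
\begin{theorem}\label{thm:quantum}
There is an absolute constant $C$ with the following property. Let $k$ be even, $n\ge2$, $A\in[-1,1]^{[n]^k}$, $1\le r\le N$ and $0<\epsilon\le1/3$. Suppose that $m\ge\epsilon^{-C}rN\log_2^5(2N/r)$. Then a one-pass algorithm with $s_Q\le\epsilon^{-C}(1+n^k/m)\log_2N$ qubits and $O(ms_Q)$ gates does either of the following with probability at least $0.99$.
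\begin{enumerate}
\item[(i)] It estimates $\VC_r(A)$ to additive error $\epsilon$.
\item[(ii)] Given $\sigma\ge\sqrt{\epsilon/r}$ with $\sigma_{r+1}\le\sigma\le\sigma_r/(1+\epsilon)$, it outputs a pure state within distance $\epsilon$ of the state with amplitudes $\hat A_r/\|\hat A_r\|_F$.
\end{enumerate}
\end{theorem}
Up to logarithms, the sample requirement is the usual $rn^{k/2}$ of spectral tensor completion~\cite{montanarisun}. At constant accuracy, the memory is polylogarithmic when $m/n^k$ is at least inverse polylogarithmic.

\paragraph{A classical lower bound for any number of samples}
\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $\varphi$ and $\delta>0$, and let $n\ge2$ and $r\ge n^\delta$. For every classical one-pass algorithm with $s$ bits and $m$ samples, the acceptance probabilities in the planted and null cases differ by at most
$$C(\log r)^C\Big(1+\frac m{n^k}\Big)^2\,\frac{s^{3/2}}r,\qquad C=C(k,\rho,\delta).$$
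\end{theorem}
Thus a classical algorithm with $n^{o(1)}$ bits needs $r^{1/2-o(1)}$ samples \emph{per entry}. The bound also applies to sparse observations. For even $k$ and fixed $0<\gamma<2/5$, take $r=\lfloor N^{1-\gamma}\rfloor$ and $m=\tilde O(N^{2-\gamma})$ as in Theorem~\ref{thm:quantum}. Then $\tilde O(N^\gamma)$ qubits solve rank detection, while $\tilde\Omega(N^{2(1-\gamma)/3})$ classical bits are needed.

\paragraph{Nuclear norm growth of streaming algorithms}
The \emph{nuclear norm} $\|\Theta\|_*$ of $\Theta\in(\R^D)^{\otimes j}$ is the least value of $\sum_i|\lambda_i|$ over decompositions $\Theta=\sum_i\lambda_i\,y_{i,1}\otimes\dots\otimes y_{i,j}$ with Euclidean unit vectors $y_{i,l}$. Theorem~\ref{thm:lower} rests on the following result, which assumes no structure on the array.
\begin{theorem}\label{thm:growth}
Let $F(A)$ be the acceptance probability of a classical algorithm with $s$ bits on a stream of $m$ samples from $A\in[-1,1]^D$, where $D\ge2$. For every $j\ge1$, $\rho<1$ and $\alpha\in[-\rho,\rho]^D$,
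$$\|\nabla^jF(\alpha)\|_*\le C\log^C(2mD)\,(1+m/D)^{j/2}\,s^{(j-1)/2},\qquad C=C(j,\rho).$$
\end{theorem}

\section{Quantum algorithm}\label{sec:quantum}
\subsection{Overview of algorithm}
In this section $k$ is even and $0<\epsilon\le1/3$. We identify a matrix with the two-register vector whose amplitudes are its entries. An operator on the first register then acts by left multiplication. Define
$$H=\begin{pmatrix}0&\hat A\\ \hat A^{\intercal}&0\end{pmatrix}$$
on $\mathbb C^{2N}$, with basis vectors $\ket U$ for rows and $\ket{\bar V}$ for columns. Up to scale, $H$ is an invariant block of the level-$k/2$ Kikuchi matrix of the symmetrized tensor used in~\cite{fontana}. We pad $N\times N$ matrices with $N$ zero rows so that $H$ can act on them.

The first half of the stream prepares a guiding state, which is a multiple of $\hat A$ plus noise. The second half filters the first register onto the large eigenvalues of $|H|$. When $m\ll n^k$, the noise is much longer than the signal. It is spread over all directions, however, so little of it passes the filter.

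Each sample triggers a rotation between two basis states that the sample specifies. Such a rotation takes $O(\log N)$ gates and work qubits.

\subsection{State preparation}
We use an extra basis state $\ket\perp$ and $m_1$ samples. Set
$$\theta=\epsilon\min\{m_1^{-1/2},\,N/m_1\},\qquad \kappa=m_1\theta/N=\epsilon\min\{\sqrt{m_1}/N,\,1\}.$$
Start in $\ket\perp$. On sample $(S_t,b_t)$, rotate $\ket\perp$ towards $\ket{S_t}$ by the angle $b_t\theta$. Write the state after $t$ samples as $c_t\ket\perp+\ket{\Gamma_t}$, and let $\Gamma=\Gamma_{m_1}$.

\begin{proposition}\label{prop:guide}
We have $\Gamma=\kappa\hat A+Z+W$, where $\E\|W\|_F\le3\epsilon\kappa$ and, viewing $Z$ as a vector in $\R^D$, $\E ZZ^\intercal\preceq(\kappa^2/m_1)I$.
\end{proposition}
\begin{proof}
The update is
$$c_t=c_{t-1}\cos\theta-b_t\Gamma_{t-1}(S_t)\sin\theta,\qquad \Gamma_t(S_t)=\Gamma_{t-1}(S_t)\cos\theta+b_tc_{t-1}\sin\theta.$$
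The increment $\Gamma_t-\Gamma_{t-1}$ is supported on the uniform position $S_t$ and has length at most $\theta$. Given the past, its second moment matrix is therefore at most $\theta^2I/D$, and its mean is
$$\frac{c_{t-1}\sin\theta}{N}\hat A-\frac{1-\cos\theta}{D}\,\Gamma_{t-1}.$$
Let $Z$ be the sum of the centered increments. These are martingale differences, so $\E ZZ^\intercal\preceq m_1\theta^2I/D=(\kappa^2/m_1)I$.

The conditional mean of $c_{t-1}-c_t$ is at most $\theta^2/2+\theta/N$. Hence $\E(1-c_t)\le\epsilon^2/2+\kappa\le3\epsilon/2$. The matrix $W$ is the sum of the mean increments minus $(m_1\theta/N)\hat A$. Using $|c\sin\theta-\theta|\le\theta(1-c)+\theta^3/6$ and $\theta\le\epsilon$, we get
$$\E\|W\|_F\le\kappa\Big(\frac{3\epsilon}2+\frac{\theta^2}6+\frac\theta{2N}\Big)\le3\epsilon\kappa.\qedhere$$
\end{proof}

\subsection{Phase estimation}
\begin{proposition}\label{prop:pe}
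Let $0<\sigma\le1$ and $0<\eta\le1/3$. There is an even function $f:[-1,1]\to[0,1]$ with $f(\lambda)\le\eta$ for $|\lambda|\le\sigma$ and $f(\lambda)\ge1-\eta$ for $|\lambda|\ge(1+\epsilon)\sigma$, for which the following holds. With $O(N\epsilon^{-2}\sigma^{-2}\eta^{-4})$ samples we can perform a measurement whose ``success'' outcome has a single Kraus operator $K$, depending on the samples, with
$$\E\,(K-f(H))^\dagger(K-f(H))\preceq\eta^2I.$$
The number of qubits and the average number of gates per sample are $O(\log(N/\epsilon\sigma\eta))$.
\end{proposition}
\begin{proof}
Take a clock register of dimension $Q$, a power of two, and let $\hat\tau=\sum_{\tau<Q}\tau\ket\tau\bra\tau$. Standard phase estimation~\cite{nc} applies $e^{\ii\hat\tau\otimes H}$ to a uniform clock state and then an inverse Fourier transform. On an eigenvector with eigenvalue $\lambda\in[-1,1]$, it returns $\tilde\lambda\in(-\pi,\pi]$. The distance from $\tilde\lambda$ to $\lambda$ modulo $2\pi$ is at least $\Delta$ with probability $O(1/(Q\Delta))$.

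Let $f(\lambda)$ be the probability that $|\tilde\lambda|\ge(1+\epsilon/2)\sigma$. This function is even, and it obeys the stated bounds for some $Q=O(1/(\epsilon\sigma\eta))$. Let $\mathsf V$ be the unitary that runs phase estimation, writes this test into a flag qubit, and undoes phase estimation. Success means that the flag is set and the clock is back in its initial state. The corresponding block of $\mathsf V$ is $f(H)$.

A sample $((U,V),b)$ defines $h=Nb\,(\ket U\bra{\bar V}+\ket{\bar V}\bra U)$, with $\E h=H$ and $\E h^2=NI$. Replace each of the two evolutions $e^{\pm\ii\hat\tau\otimes H}$ by a product of $m_2$ factors $e^{\pm\ii\hat\tau\otimes h/m_2}$, each using a fresh sample. Call the resulting unitary $\mathsf U$. Each factor is a two-level rotation whose angle is linear in the clock, so it costs $O(\log NQ)$ gates.

For a random Hermitian matrix $G$, write $e^{\ii G}-I-\ii G=G\psi(G)G$ with $|\psi|\le1/2$. By Cauchy--Schwarz, the mean of this matrix has norm at most $\|\E G^2\|/2$. Apply this also to the constant matrix $\E G$, and use $(\E G)^2\preceq\E G^2$. This gives
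$$\|\E e^{\ii G}-e^{\ii\E G}\|\le\|\E G^2\|.$$
For each of our $2m_2$ independent factors the right side is at most $Q^2N/m_2^2$. So $\|\E\mathsf U-\mathsf V\|\le2Q^2N/m_2$, and
$$\E(\mathsf U-\mathsf V)^\dagger(\mathsf U-\mathsf V)=2I-\mathsf V^\dagger\E\mathsf U-(\E\mathsf U)^\dagger\mathsf V\preceq\frac{4Q^2N}{m_2}I.$$
Take $m_2=\lceil4Q^2N/\eta^2\rceil$ and let $K$ be the success block of $\mathsf U$.
\end{proof}

We now combine the two stages. One \emph{copy} of the procedure prepares the guiding state from $m_1=\lceil m/2\rceil$ samples and measures whether it is $\ket\perp$. If so, the copy fails. Otherwise it applies Proposition~\ref{prop:pe} to the first register $R=\lceil\log_2(2N/r)\rceil$ times, with $\eta=\epsilon/R$ and fresh samples each time. The copy succeeds if all $R$ measurements succeed. Given the stream, its unnormalized state on success is $\Psi=K_R\cdots K_1\Gamma$, and its success probability is $\|\Psi\|_F^2$.

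\begin{proposition}\label{prop:filter}
Let $\sqrt{\epsilon/r}\le\sigma\le1$ and $m\ge C\epsilon^{-7}rNR^5$, for a large absolute constant $C$. Write $\hat A=\sum_i\sigma_iu_iv_i^\intercal$. There are weights $w_i\in[0,1]$, with $w_i\le\epsilon$ if $\sigma_i\le\sigma$ and $w_i\ge1-\epsilon$ if $\sigma_i\ge(1+\epsilon)\sigma$, such that
$$\E\,\|\Psi/\kappa-\hat A_w\|_F\le5\epsilon,\qquad \hat A_w:=\sum_iw_i\sigma_iu_iv_i^\intercal.$$
\end{proposition}
\begin{proof}
The filters use $O(\epsilon^{-7}rNR^5)$ samples, so they fit in the second half of the stream. Put $w_i=f(\sigma_i)^R$. Since $f$ is even, $f(H)$ is a function of $H^2=\hat A\hat A^\intercal\oplus\hat A^\intercal\hat A$. Hence $f(H)^R\hat A=\hat A_w$.

Let $\mathbf K=K_R\cdots K_1$. All the $K_j$ and $f(H)$ are contractions, and
$$\mathbf K-f(H)^R=\sum_jK_R\cdots K_{j+1}\,(K_j-f(H))\,f(H)^{j-1}.$$
Therefore $\E\|\mathbf K\hat A-\hat A_w\|_F\le R\eta=\epsilon$. Also $\E\|\mathbf KW\|_F\le3\epsilon\kappa$.

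It remains to bound $\mathbf KZ$. Let $\Pi$ project onto the eigenvalues of $H$ of magnitude above $\sigma$. Its rank is at most $2/\sigma^2$, and
$$\E K_j^\dagger K_j\preceq2f(H)^2+2\eta^2I\preceq2\Pi+I/2.$$
Let $P_j=\E(K_j\cdots K_1)(K_j\cdots K_1)^\dagger$, so that $0\preceq P_j\preceq I$. By independence,
$$\tr P_j=\tr(P_{j-1}\,\E K_j^\dagger K_j)\le4/\sigma^2+\tfrac12\tr P_{j-1}.$$
Thus $\E\|\mathbf K\|_F^2=\tr P_R\le8/\sigma^2+2N2^{-R}\le9r/\epsilon$. The matrix $Z$ is independent of $\mathbf K$, and each of its $N$ columns has second moment matrix at most $(\kappa^2/m_1)I$. So
$$\E\|\mathbf KZ\|_F^2\le\frac{9rN\kappa^2}{\epsilon m_1}\le\epsilon^2\kappa^2.$$
Adding the three errors proves the claim.
\end{proof}

\section{Analysis of estimation, recovery and detection}
\subsection{Estimation and recovery}
\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
We apply Proposition~\ref{prop:filter} with a smaller accuracy $\epsilon'=\epsilon^{O(1)}$ in place of $\epsilon$, and run $\epsilon^{-O(1)}\kappa^{-2}$ copies in parallel on the same stream. Given the stream, the copies are independent. Since $\kappa^2\ge\epsilon'^2\min\{1,m/2n^k\}$, this meets the resource bounds. (If $m$ exceeds both $2n^k$ and the required number of samples, we discard the surplus, so the sample counter is small.)

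\emph{Part (i).} Let $E(x)=\sum_{\sigma_i^2\ge x}\sigma_i^2$ and
$$\Phi(x)=rx+\sum_i(\sigma_i^2-x)_+=rx+\int_0^1E(x/u)\,du.$$
Then $\Phi(x)\ge\VC_r$ for all $x\ge0$, with equality at $x=\sigma_r^2\le1/r$. Put $g=\lceil3/\epsilon\rceil$ and $\epsilon'=1/(2400g^3)$.

To estimate $E(x)$ for $1/(gr)\le x\le1$, run $\lceil(\kappa\epsilon')^{-2}\rceil$ copies with $\sigma=\sqrt x$. Let $\hat\pi$ be the fraction that succeed, and let $\pi=\|\Psi\|_F^2$. Given the stream, $|\sqrt{\hat\pi}-\sqrt\pi|\le|\hat\pi-\pi|/\sqrt\pi$ has mean at most $\kappa\epsilon'$. Hence $\hat E(x)=\min\{1,\hat\pi/\kappa^2\}$ satisfies $\E|\hat E(x)-\|\hat A_w\|_F^2|\le12\epsilon'$. By Markov's inequality and the bounds on $w_i$,
\begin{equation}\label{eq:E}
E((1+1/g)x)-1/g\le\hat E(x)\le E(x)+1/g
\end{equation}
except with probability $24g\epsilon'=0.01/g^2$. For $x>1$ we set $\hat E(x)=0$, which is exact.

Let $x_a=a/(gr)$. The algorithm outputs
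$$\min_{a\in[g]}\Big[rx_a+\frac1g\sum_{a'\in[g]}\hat E(gx_a/a')\Big].$$
With probability at least $0.99$, all $g^2$ estimates obey~\eqref{eq:E}. The function $u\mapsto E(x/u)$ is nondecreasing with values in $[0,1]$. So its right Riemann sum exceeds its integral by an amount in $[0,1/g]$. The $a$th bracket therefore lies between $\Phi((1+1/g)x_a)-2/g$ and $\Phi(x_a)+2/g$. The least $x_a\ge\sigma_r^2$ has $\Phi(x_a)\le\VC_r+1/g$. The output is thus within $3/g\le\epsilon$ of $\VC_r$.

\emph{Part (ii).} Take $\epsilon'=\epsilon^2/2400$ and the given $\sigma$. The gap gives $\|\hat A_w-\hat A_r\|_F\le\epsilon'$ and $\|\hat A_r\|_F^2\ge r\sigma^2\ge\epsilon$. With probability at least $0.995$ over the stream,
$$\|\Psi/\kappa-\hat A_r\|_F\le1200\epsilon'=\epsilon^2/2.$$
In that case the normalized vectors are within $\epsilon$ of each other, and each copy succeeds with probability at least $\kappa^2\epsilon/4$. Among $O(1/(\kappa^2\epsilon))$ copies, one succeeds with probability at least $0.995$.
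\end{proof}

\subsection{Detection}
Let $\bar\rho=\E[T_S\varphi(T_S)]$. We have $\E T_S^2=1$ and $\E T_S^4\le3$, so the Paley--Zygmund inequality gives $\Prob(|T_S|\ge1/2)\ge3/16$. Hence $\bar\rho\ge\rho_0:=\frac3{32}\varphi(1/2)>0$ for every $r$.

\begin{proposition}\label{prop:gap}
Let $k$ be even and $1\le r\le N$. With probability $1-o(1)$, we have $\VC_r(A)=O(r/N)$ in the null case and $\VC_r(A)\ge\rho_0^2-o(1)$ in the planted case.
\end{proposition}
\begin{proof}
A null $A$ has independent centered entries in $[-1,1]$. Such a matrix has operator norm $O(\sqrt N)$ with probability $1-o(1)$~\cite[Thm.~4.4.5]{vershynin}. So $\sigma_1^2=O(1/N)$.

A planted $T$ has matrix rank at most $r$. Projecting $\hat A$ onto its column space gives $\VC_r\ge\ip AT^2/(D\|T\|_F^2)$. Distinct entries of a random spike are pairwise independent, and hence so are distinct entries of $T$. By Chebyshev's inequality, $\ip AT/D=\bar\rho+o(1)$ and $\|T\|_F^2/D=1+o(1)$ with probability $1-o(1)$.
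\end{proof}

To prove Theorem~\ref{thm:main}(a) for even $k$, estimate $\VC_r$ with $\epsilon=\rho_0^2/5$ and compare the result with $\rho_0^2/2$. If $c_0$ is small, the null value is at most $\rho_0^2/4$. The sample condition of Theorem~\ref{thm:quantum} also holds for small $c_0$, because $x\log_2^5(2/x)\to0$ as $x\to0$.

\section{Classical lower bound}\label{sec:lower}
We will replace the $r$ spikes by independent signs one at a time. A spike and an array of independent signs have the same first three moments. Their higher moments are bounded when tested on products of unit vectors. So the cost of one replacement is controlled by nuclear norms of derivatives of $F$.

\subsection{Notation and standard inequalities}
The dual of the nuclear norm is the \emph{injective norm}: the maximum of $\ip G{y_1\otimes\dots\otimes y_j}$ over unit vectors. We have $\|\Theta\otimes\Theta'\|_*\le\|\Theta\|_*\|\Theta'\|_*$. We use three standard inequalities.
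\begin{itemize}
\item \emph{Chernoff.} A binomial variable with mean at most $x$ exceeds $6x$ with probability at most $e^{-x}$.
\item \emph{Freedman}~\cite{freedman}. Let $Y$ be a sum of martingale differences of magnitude at most $b$, whose conditional variances sum to at most $v$. Then $\Prob(|Y|>y)\le2\exp(-y^2/(2v+2by/3))$.
\item \emph{Bonami}~\cite[Thm.~9.21]{odonnell}. A polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\|P\|_{L^j}\le(j-1)^{k/2}\|P\|_{L^2}$ for $j\ge2$.
\end{itemize}

By averaging over the random string, it suffices to treat deterministic algorithms. Let $\omega_t=(S_t,b_t)$, let $M_t$ be the memory after $t$ samples, and let $O\in\{0,1\}$ be the output. Put
$$q=1+m/D,\qquad L=\ln(2mD),\qquad B=1/(1-\rho).$$
In this section $\tilde O$ hides a factor $CL^C$, where $C$ depends only on $\rho$ and on other parameters that are held fixed.

Fix $\alpha\in[-\rho,\rho]^D$. Until Section~\ref{sec:replace}, all probabilities refer to a stream from $\alpha$. With $e_S$ the standard basis of $\R^D$, define
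$$\xi_t=\frac{b_t\,e_{S_t}}{1+b_t\alpha_{S_t}},\qquad \Sigma_t^j=\sum_{t_1<\dots<t_j\le t}\xi_{t_1}\otimes\dots\otimes\xi_{t_j},\qquad \mu_t^j=\E[\Sigma_t^j\mid M_t],$$
and $\Sigma_t^0=\mu_t^0=1$. Then $\E[\xi_t\mid S_t]=0$ and $\|\xi_t\|\le B$. The likelihood ratio of a stream from $\alpha+x$ to a stream from $\alpha$ is $\prod_t(1+\ip x{\xi_t})$. Hence
\begin{equation}\label{eq:taylor}
F(\alpha+x)=\sum_{j\ge0}\ip{F_j}{x^{\otimes j}},\qquad F_j:=\E[O\,\Sigma_m^j].
\end{equation}

Call a random variable \emph{$t$-future} if it is a function of $(M_{t-1},\omega_t,\dots,\omega_m)$. A $(t+1)$-future variable is also $t$-future. The samples are independent, so every $t$-future tensor $Y$ satisfies
\begin{equation}\label{eq:markov}
\E[\Sigma_{t-1}^j\otimes Y]=\E[\mu_{t-1}^j\otimes Y].
\end{equation}
This conditioning on intermediate memory states is where we use that the memory is classical.

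\subsection{What the memory can retain}
\begin{proposition}\label{prop:memory}
Fix $j\ge0$ and $c\ge1$. For every $\tau\le m$, we have $\|\mu_\tau^j\|_*=\tilde O((qs)^{j/2})$ except with probability $e^{-cL}$. Consequently $\E\|\mu_\tau^j\|_*^2=\tilde O((qs)^j)$.
\end{proposition}

The idea is as follows. Only $2^s$ dual tensors are needed to certify $\|\mu_\tau^j\|_*$, one per memory state. By~\eqref{eq:markov}, pairing with each of them gives a martingale whose steps involve $\mu^{j-1}$. A union bound then costs a factor $\sqrt{qs}$ per order, provided no step is large. We record the few large steps and include the record in the next union bound.

\begin{proof}
The second claim follows from the first with $c=2j+1$, since $\|\mu_\tau^j\|_*\le(Bm)^j$ always. We prove the first by induction on $j$, the case $j=0$ being trivial.

Let $c'$ be a large constant, chosen at the end in terms of $j,c,\rho$. For $i<j$, let $\Lambda_i=\tilde O((qs)^{i/2})$ be the inductive bound with failure probability $e^{-(c'+1)L}$. For each value $w$ of $M_\tau$, choose $G_w$ of injective norm at most one with $\ip{G_w}{\mu_\tau^j(w)}=\|\mu_\tau^j(w)\|_*$. Write $G=G_{M_\tau}$. Define $\ell_1,\dots,\ell_j$ by
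$$\ell_i=s+c'L+12L\sum_{a<i}\ell_a,\qquad\text{so that }\ell_i=\tilde O(s).$$

\emph{Step 1: records.} A \emph{record of depth $i$} consists of a state $w$, sets $J_1,\dots,J_i\subseteq[\tau]$, and a sample value for each time in these sets. It is \emph{small} if $|J_a|\le6\ell_a$ for all $a\le i$. The number of small records of depth $i-1$ is at most
\begin{equation}\label{eq:count}
2^s\prod_{a<i}(2mD+1)^{6\ell_a}\le e^{\ell_i-c'L}.
\end{equation}
A record $\RC$ of depth $i$ determines, through its own sample values, the tensors
$$\Theta_t(\RC)=\sum_{\substack{t<u_i<\dots<u_1\\ u_a\in J_a}}\xi_{u_i}\otimes\dots\otimes\xi_{u_1}\qquad(0\le t\le\tau).$$
At depth zero we set $\Theta_t=1$.

Let $1\le i\le j$, and let $\RC$ be any record of depth $i-1$, with state $w$. It need not agree with the stream. Define $v_t\in\R^D$ by
$$\ip{v_t}y=\ip{G_w}{\mu_{t-1}^{j-i}\otimes y\otimes\Theta_t(\RC)}\qquad\text{for all }y\in\R^D.$$
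For fixed $\RC$, this vector is a function of $M_{t-1}$. Let $\mathcal H_t$ be the set of its $\min\{D,\lfloor\ell_i/q\rfloor\}$ coordinates of largest magnitude, with ties broken in a fixed order. Using the actual stream, put
$$J(\RC)=\{t\le\tau:S_t\in\mathcal H_t\},\qquad Y(\RC)=\sum_{t\in[\tau]\setminus J(\RC)}\ip{v_t}{\xi_t}.$$

The stream determines its own sequence of records. Let $\RC_0$ consist of the state $M_\tau$. Obtain $\RC_i$ from $\RC_{i-1}$ by appending $J_i=J(\RC_{i-1})$ and the true samples at those times. Write $\Theta_t^i=\Theta_t(\RC_i)$ and $Y_i=Y(\RC_{i-1})$. Note that
\begin{equation}\label{eq:rec}
\Theta_u^i=\sum_{t\in J_i,\ t>u}\xi_t\otimes\Theta_t^{i-1}.
\end{equation}
The state $M_\tau$ is $t$-future for all $t\le\tau+1$. By induction on $i$, it follows that $\Theta_t^{i-1}$ is $(t+1)$-future and that the event $t\in J_i$ is $t$-future.

\emph{Step 2: an exact decomposition.} We claim that
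\begin{equation}\label{eq:decomp}
\|\mu_\tau^j\|_*=\E\big[\,Y_1+\dots+Y_j+\ip G{\Theta_0^j}\ \big|\ M_\tau\big].
\end{equation}
For $1\le i\le j$, let
$$Q_i=\sum_{t\le\tau}\ip G{\Sigma_{t-1}^{j-i}\otimes\xi_t\otimes\Theta_t^{i-1}},$$
and let $Q_{j+1}=\ip G{\Theta_0^j}$. Then $Q_1=\ip G{\Sigma_\tau^j}$, so $\E[Q_1\mid M_\tau]=\|\mu_\tau^j\|_*$.

The terms of $Q_i$ with $t\in J_i$ sum to $Q_{i+1}$. For $i=j$ this is~\eqref{eq:rec}. For $i<j$, substitute $\Sigma_{t-1}^{j-i}=\sum_{u<t}\Sigma_{u-1}^{j-i-1}\otimes\xi_u$ and then use~\eqref{eq:rec}.

Now take a term with $t\notin J_i$. The variables $G$, $\xi_t$ and $\Theta_t^{i-1}$ are $t$-future, and so are the indicators of $t\notin J_i$ and of $M_\tau=w$. By~\eqref{eq:markov}, we may replace $\Sigma_{t-1}^{j-i}$ by $\mu_{t-1}^{j-i}$ without changing the expectation given $M_\tau$. These terms then sum to $Y_i$. Thus $\E[Q_i\mid M_\tau]=\E[Y_i+Q_{i+1}\mid M_\tau]$, which proves~\eqref{eq:decomp}.

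\emph{Step 3: concentration for a fixed record.} Fix a record $\RC$ of depth $i-1$. The set $\mathcal H_t$ is determined before $S_t$ is drawn. So $|J(\RC)|$ is binomial with mean at most $m\ell_i/(qD)\le\ell_i$.

Let $\bar v(\RC)=\Lambda_{j-i}\max_t\|\Theta_t(\RC)\|_*$. Let $Y'(\RC)$ be $Y(\RC)$ without the terms for which $\|\mu_{t-1}^{j-i}\|_*>\Lambda_{j-i}$. In the remaining terms $\|v_t\|\le\bar v$, and every coordinate of $v_t$ outside $\mathcal H_t$ has magnitude at most $\bar v\sqrt{q/\ell_i}$. Thus $Y'(\RC)$ is a sum of martingale differences of magnitude at most $B\bar v\sqrt{q/\ell_i}$. Their conditional variances sum to at most $mB^2\bar v^2/D\le qB^2\bar v^2$. By the Chernoff and Freedman inequalities,
\begin{equation}\label{eq:fixed}
|J(\RC)|\le6\ell_i\qquad\text{and}\qquad|Y'(\RC)|\le3B\,\bar v(\RC)\sqrt{q\ell_i},
\end{equation}
except with probability $3e^{-\ell_i}$.

Let $\mathcal G$ be the event that all of the following hold:
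\begin{itemize}
\item \eqref{eq:fixed} holds for every $i\le j$ and every small record of depth $i-1$;
\item $\|\mu_t^i\|_*\le\Lambda_i$ for all $i<j$ and $t<\tau$;
\item no position occurs more than $6(q+(c'+1)L)$ times in the stream.
\end{itemize}
By~\eqref{eq:count}, the induction hypothesis and the Chernoff bound, $\Prob(\mathcal G^c)\le(4j+1)e^{-c'L}$.

\emph{Step 4: the recorded samples.} On $\mathcal G$, the records $\RC_0,\dots,\RC_j$ are all small, by induction on the depth. We show that on $\mathcal G$
\begin{equation}\label{eq:theta}
\|\Theta_t^i\|_*=\tilde O((qs)^{i/2})\qquad\text{for all }t\text{ and all }i\le j.
\end{equation}
Let $\psi(x)=\sum_{h=1}^me^{-2\pi\ii hx}$. For $u,u'\in[m]$,
$$1(u<u')=\int_0^1\psi(x)e^{2\pi\ii x(u'-u)}dx,\qquad \int_0^1|\psi(x)|\,dx\le1+\ln m.$$
Apply this to the $i-1$ order constraints among $u_1,\dots,u_i$. It expresses $\Theta_t^i$ as an integral, of total weight at most $(1+\ln m)^{i-1}$, of products $y_i\otimes\dots\otimes y_1$. Here $y_a$ is a sum of the vectors $\xi_u$ over $u\in J_a$ with $u>t$, each multiplied by a phase. On $\mathcal G$,
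$$\|y_a\|_2^2\le\|y_a\|_1\|y_a\|_\infty\le B^2\cdot6\ell_a\cdot6(q+(c'+1)L)=\tilde O(qs).$$
Splitting each $y_a$ into real and imaginary parts costs a factor $2^i$. This proves~\eqref{eq:theta}.

\emph{Step 5: conclusion.} On $\mathcal G$ we have $Y_i=Y'(\RC_{i-1})$. So~\eqref{eq:fixed} and~\eqref{eq:theta} give
$$|Y_i|=\tilde O\big((qs)^{(j-i)/2}(qs)^{(i-1)/2}(qs)^{1/2}\big)=\tilde O((qs)^{j/2}).$$
The same bound holds for $|\ip G{\Theta_0^j}|$. On every stream, each of these $j+1$ quantities is at most $(Bm)^j$. By~\eqref{eq:decomp},
$$\|\mu_\tau^j\|_*\le\tilde O((qs)^{j/2})+(j+1)(Bm)^j\,\Prob(\mathcal G^c\mid M_\tau).$$
By Markov's inequality, the last term exceeds one with probability at most $(j+1)(4j+1)(Bm)^je^{-c'L}$. This is at most $e^{-cL}$ when $c'$ is large enough.
\end{proof}

\subsection{Derivatives of the acceptance probability}
\begin{proof}[Proof of Theorem~\ref{thm:growth}]
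By~\eqref{eq:taylor}, $\nabla^jF(\alpha)$ is $j!$ times the symmetrization of $F_j$. So it suffices to bound $\|F_j\|_*$. By~\eqref{eq:markov},
$$F_j=\sum_t\E[O\,\Sigma_{t-1}^{j-1}\otimes\xi_t]=\sum_t\E[\mu_{t-1}^{j-1}\otimes g_t],\qquad g_t:=\E[O\,\xi_t\mid\omega_{<t}].$$
Let $\Delta_t=\E[O\mid\omega_{\le t}]-\E[O\mid\omega_{<t}]$. Since $\xi_t$ is centered, $g_t=\E[\Delta_t\xi_t\mid\omega_{<t}]$. Every unit vector $y$ has $\E\ip y{\xi_t}^2\le B^2/D$. Therefore $\|g_t\|^2\le(B^2/D)\,\E[\Delta_t^2\mid\omega_{<t}]$. Also $\sum_t\E\Delta_t^2=\operatorname{Var}O\le1$. By Cauchy--Schwarz and Proposition~\ref{prop:memory},
\begin{equation}\label{eq:Fj}
\|F_j\|_*\le\Big(\sum_t\E\|\mu_{t-1}^{j-1}\|_*^2\Big)^{1/2}\frac B{\sqrt D}=\tilde O\big(q^{j/2}s^{(j-1)/2}\big).\qedhere
\end{equation}
\end{proof}

The usual Taylor remainder involves a derivative at a point that depends on the increment $x$. That derivative could be correlated with $x$, so we use a remainder that refers only to $\alpha$.

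\begin{proposition}\label{prop:remainder}
If $\alpha+x\in[-1,1]^D$ and $d\ge0$, then
$$\Big|F(\alpha+x)-\sum_{j\le d}\ip{F_j}{x^{\otimes j}}\Big|\le\|x\|_\infty\sum_{t=1}^m\E\big|\ip{\mu_{t-1}^d}{x^{\otimes d}}\big|.$$
\end{proposition}
\begin{proof}
Let $y_t=\ip x{\xi_t}$ and expand $\prod_t(1+y_t)$. Group the monomials with more than $d$ factors by the index $t$ of their $(d+1)$st factor. The remainder is then
$$\sum_t\E\Big[\ip{\Sigma_{t-1}^d}{x^{\otimes d}}\ O\,y_t\prod_{u>t}(1+y_u)\Big].$$
By~\eqref{eq:markov} we may replace $\Sigma_{t-1}^d$ by $\mu_{t-1}^d$. Take absolute values and use $O\le1$. The remaining factors are independent. Each $1+y_u$ is nonnegative with mean one, and $\E|y_t|=\|x\|_1/D\le\|x\|_\infty$.
\end{proof}

\subsection{Replacing the spikes}\label{sec:replace}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $q^2s^{3/2}\le r$, since the bound is trivial otherwise. Then $qs\le r^{2/3}$, $m\le qD\le r^{1+k/\delta}$ and $L=O(\log r)$.

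Change the summands in~\eqref{eq:model} from planted to null one at a time. In one step, condition on the other $r-1$ summands, and call the remaining one $X$. Since $X_S=\pm1$, we have exactly
$$A_S=\alpha_S+\beta_SX_S,\qquad|\alpha_S|\le\rho,\qquad|\beta_S|\le r^{-1/2},$$
where $\alpha$ and $\beta$ do not depend on $X$. Let $x$ be the vector with $x_S=\beta_SX_S$. We use two facts, valid both when $X$ is a spike and when its entries are independent.

First, $X$ and $-X$ have the same law, and $\E X\otimes X$ is the identity matrix. So $\E x^{\otimes j}$ is the same in the two cases for $j\le3$.

Second, for a unit vector $y$, the variable $\ip yx$ is a polynomial of degree at most $k$ in independent signs, with $L^2$ norm at most $r^{-1/2}$. By the H\"older and Bonami inequalities, every tensor $\Theta$ of order $j\ge2$ that does not depend on $X$ satisfies
$$\E_X|\ip\Theta{x^{\otimes j}}|\le j^{kj/2}\,r^{-j/2}\,\|\Theta\|_*.$$
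This applies to $F_j$ and to every value of $\mu_{t-1}^d$, because they are defined from $\alpha$ alone.

Take the constant $d=\lceil6(3+k/\delta)\rceil$. By~\eqref{eq:Fj} and Propositions~\ref{prop:memory} and~\ref{prop:remainder}, one step changes $\E_XF(\alpha+x)$ by at most
$$\tilde O\Big(\sum_{j=4}^d\frac1{\sqrt s}\Big(\frac{qs}r\Big)^{j/2}+m\Big(\frac{qs}r\Big)^{d/2}\Big).$$
Since $qs/r\le r^{-1/3}$, the term $j=4$ is the largest in the sum, and the last term is at most $r^{-2}$. So each step costs $\tilde O(q^2s^{3/2}/r^2)$, uniformly in the conditioning. There are $r$ steps.
\end{proof}

An algorithm that solves rank detection has advantage at least $0.8$. Theorem~\ref{thm:main}(b) follows.

\section{A matching classical algorithm}\label{sec:upper}
We prove Theorem~\ref{thm:main}(c) for even $k$. The test is a signed cycle count, as in~\cite{bder}. We restrict it to rectangles through one row, so that it can be computed by matrix--vector products.

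Let $h=\lceil C_1r^{2/3}\rceil$ for a large constant $C_1$. For large $n$ we have $h\le r$ and $2h\le N$. Fix a row $U_0$, a set $\mathcal I$ of $h$ other rows, and disjoint sets $\mathcal J,\mathcal J'$ of $h$ columns. Let $\nu=p/5$. Read four consecutive phases of independent $\mathrm{Poisson}(\nu D)$ lengths. They fit in the stream with probability $1-o(1)$. The phases are used, in order, for the blocks
$$\{U_0\}\times\mathcal J,\qquad\mathcal I\times\mathcal J,\qquad\mathcal I\times\mathcal J',\qquad\{U_0\}\times\mathcal J'.$$
For $S$ in a block, let $\tilde A_S$ be $1/\nu$ times the sum of the signs seen at $S$ in that block's phase. Given $A$, these variables are independent, with mean $A_S$ and second moment $A_S^2+1/\nu$. The statistic is
$$\mathcal Z=\sum_{V\in\mathcal J,\ U\in\mathcal I,\ V'\in\mathcal J'}\tilde A_{U_0V}\,\tilde A_{UV}\,\tilde A_{UV'}\,\tilde A_{U_0V'}.$$
The first phase builds a vector indexed by $\mathcal J$. Each later phase multiplies the current vector by its block, one sample at a time. Computing $\nu^4\mathcal Z$ this way takes $O(h)$ integer counters of $O(\log n)$ bits.

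\begin{proposition}\label{prop:cycles}
In both cases $\operatorname{Var}\mathcal Z=O(h^3)$, with a constant independent of $C_1$. The mean of $\mathcal Z$ is zero in the null case and $h^3(\bar\rho^4/r+O(r^{-2}))$ in the planted case.
\end{proposition}
\begin{proof}
In the null case the $\tilde A_S$ are independent and centered. So distinct rectangles are uncorrelated, and both claims follow.

In the planted case we need $\E\prod_{i\le l}\psi_i(T_{S_i})$ for $l\le8$ distinct positions. Each $\psi_i$ is either the odd function $\varphi$ or the even function $\varphi^2+1/\nu$. Let $P_0$ be the set of $i$ with $\psi_i=\varphi$, and suppose it is nonempty.

Let $\mathcal P$ be the family of nonempty $P\subseteq[l]$ such that $\prod_{i\in P}X_{S_i}=1$ for every spike $X$. Every such $P$ has even size at least four. With respect to uniform signs $x^{(a)}\in\{\pm1\}^l$, the vector $(X^{(a)}_{S_i})_{i\le l}$ has density $1+\chi_a$, where $\chi_a=\sum_{P\in\mathcal P}\prod_{i\in P}x_i^{(a)}$. The joint density of all $r$ spikes is
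$$\prod_a(1+\chi_a)=1+\sum_a\chi_a+\sum_{a<a'}\chi_a\chi_{a'}\prod_{a''>a'}(1+\chi_{a''}).$$
We integrate $\prod_i\psi_i(r^{-1/2}\sum_ax_i^{(a)})$ against the three parts.
\begin{itemize}
\item The first part gives zero, since $P_0\ne\emptyset$.
\item In the second, parity kills every $P\ne P_0$. Each $i\in P_0$ contributes a factor $\bar\rho/\sqrt r$. So the total is $O(r^{1-|P_0|/2})$.
\item In the third, average first over $x^{(a)}$ and $x^{(a')}$. This takes at least eight finite differences of step $2r^{-1/2}$, with at most two on each $\psi_i$, and gives $O(r^{-4})$. The remaining product is a probability density. Summing over $a<a'$ gives $O(r^{-2})$.
\end{itemize}
For a single rectangle $P_0=[4]\in\mathcal P$, so its mean is $\bar\rho^4/r+O(r^{-2})$.

For the variance, consider two rectangles $(V,U,V')$ and $(\tilde V,\tilde U,\tilde V')$. Now $P_0$ indexes their symmetric difference. There are $h^3$ identical pairs, each with covariance $O(1)$. There are $O(h^4)$ pairs that agree in exactly two indices. They have $|P_0|=4$ and covariance $O(1/r)$. All other pairs have $|P_0|\ge6$ and covariance $O(r^{-2})$.

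Moreover, all but $O(h^5)$ pairs are independent. To see this, write a spike as $X_{UV}=x_Uy_V$, where the $x_U$ and $y_V$ are distinct nonconstant monomials in the underlying signs. Choose the six free indices one at a time. At most $2^6$ choices make the new monomial a product of earlier ones, counting $x_{U_0}$ among them. So for all but $O(h^5)$ pairs, the seven monomials are independent signs. The entries of the first rectangle are functions of $x_{U_0}y_V$, $x_{U_0}x_U$ and $x_{U_0}y_{V'}$. The entries of the second are functions of the three corresponding products. These six products are independent, and the two rectangles share no position.

Altogether $\operatorname{Var}\mathcal Z=O(h^3+h^4/r+h^5/r^2)=O(h^3)$.
\end{proof}

The gap between the means is $\Omega(h^{3/2}/r)=\Omega(C_1^{3/2})$ standard deviations. By Chebyshev's inequality, comparing $\mathcal Z$ with $\rho_0^4h^3/(2r)$ is correct with probability at least $0.95$ when $C_1$ is large.

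\section{Odd order and symmetric tensors}\label{sec:sym}
For odd $k$, keep only the samples whose last index is $1$. With probability $1-o(1)$ there are at least $pn^{k-1}/2$ of them. They form a stream from a slice of $A$, and that slice is distributed exactly as model~\eqref{eq:model} of order $k-1$. So parts (a) and (c) of Theorem~\ref{thm:main} follow from the even case. Part (b) was proved for all $k$. This completes the proof of Theorem~\ref{thm:main}.

In the \emph{symmetric} model, the positions are the $k$-subsets $S$ of $[n]$, and a spike is $X_S=\prod_{i\in S}z_i$ for a uniform $\vec z\in\{\pm1\}^n$. The null summands again have independent entries. At $r=1$ the planted case is the usual planted kXOR distribution.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, with a smaller $c_0$, symmetric rank detection is solved in one pass with $O(\log n)$ qubits. Every classical one-pass algorithm needs $r^{1/2}/(\log n)^{O(1)}$ bits.
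\end{corollary}
\begin{proof}
Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices, and keep the samples with one index in each block. These are a constant fraction of the stream, and they follow the asymmetric model. Theorem~\ref{thm:main}(a) applies to them.

For the lower bound, repeat Section~\ref{sec:replace} with $D=\binom nk$ and $q=O(1)$. We may assume $s\le\sqrt r$. The moments now agree for $j\le2$, so the sum starts at $j=3$. Each step costs $\tilde O(s/r^{3/2})$, and the total advantage is $\tilde O(s/\sqrt r)$.
\end{proof}

\section{Conclusion}
For random tensors of polynomial rank $r\le c_0n^{\lfloor k/2\rfloor}$, sampled at a constant rate per entry, a guided spectral algorithm detects low rank in one pass with $O(\log n)$ qubits. The best classical algorithm needs $\tilde\Theta(r^{2/3})$ bits. The comparison includes data loading and uses no hardness assumption.

Three questions remain open. Our lower bound allows any number of fresh samples, but it does not cover repeated passes over one stored list. We do not know whether the factor $n^k/m$ in the quantum memory is necessary for sparse observations. Finally, a superquadratic advantage in running time for rank-one tensor PCA, against all classical algorithms, remains conjectural.

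\end{document}
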